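# Halpern acceleration for smooth quasimonotone variational inequalities on bounded sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a bounded closed convex subset of a Hilbert space, and let $F$ be Lipschitz and quasimonotone on a uniform neighbourhood of $K$. If the derivative of $F$ is $\nu$-Hölder there, a Halpern-type subgradient extragradient algorithm reaches residual $\varepsilon$ with $O(\varepsilon^{-2/(1+\nu)}\log^2(1/\varepsilon))$ evaluations of $F$, independently of the dimension. For a Lipschitz derivative this is, up to logarithms, the optimal deterministic rate $1/\varepsilon$ of monotone problems. No Minty solution or weak continuity is assumed, and the algorithm uses no Lipschitz or Hölder constant. A variant converges strongly at the price of one more logarithm. Two lower bounds explain the hypotheses. Without control of the variation of the derivative, even randomized algorithms need $\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$ evaluations. If quasimonotonicity is replaced by the existence of a Minty solution, deterministic algorithms need $\Omega(\varepsilon^{-(2+\nu)/(1+\nu)})$.

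*Key words and phrases.* Quasimonotone operator, variational inequality, Halpern iteration, subgradient extragradient method, oracle complexity, strong convergence.

## 1. Introduction

Let $E$ be a real Hilbert space, $K\subset E$ a nonempty closed convex set and $F:E\to E$ an operator. We consider the problem

$$\text{find } x^*\in K \text{ such that } \langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in K. \tag{VIP}$$

Accuracy at $x\in K$ is measured by the residual
$$\operatorname{res}_K(x)=\operatorname{dist}(0,F(x)+\mathcal N_K(x)),$$
where $\mathcal N_K$ is the normal cone. It vanishes exactly at the solutions, and it is an upper bound for $\|x-P_K(x-F(x))\|$. We use the following conditions.

**(F1)** $\operatorname{diam}K\le D$, and for some $d\in(0,D]$ the operator $F$ is quasimonotone on $U=\{x:\operatorname{dist}(x,K)<d\}$:
$$\langle F(x),y-x\rangle>0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0\qquad\forall x,y\in U.$$

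**(F2)** $F$ is $L$-Lipschitz on $U$.

**(F3)** $F$ is Fréchet differentiable on $U$, and $\|F'(x)-F'(y)\|\le H\|x-y\|^\nu$ on $U$ for some $\nu\in(0,1]$.

If these properties of $F$ hold on all of $E$, one takes $d=D$.

Yotkaew, Rehman, Panyanak and Pakkaranang [19] combined the subgradient extragradient method [6, 12] with Halpern's anchor [11]. They sought strong convergence for quasimonotone operators, with step sizes that do not involve $L$. The proof of their Lemma 3.5 treats every solution as a *Minty solution*, that is, a point $x^*\in K$ with $\langle F(y),y-x^*\rangle\ge0$ for all $y\in K$. Quasimonotonicity does not justify this. For $K=\mathbb R$, $F(x)=\min\{x^2,1\}$ and $x_1<0$, their iterates stay in $(-\infty,x_1]$, while the only solution is $0$. Minty solutions can fail to exist even under (F1)–(F3) (Example 4.2), and the standard convergence theorems [14, 17] assume one.

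With a Minty solution, the extragradient method reaches residual $\varepsilon$ in $O(\varepsilon^{-2})$ evaluations [8]. Faster methods under that assumption use derivatives of $F$ [13], or have a cost that grows with the dimension [1]. For monotone operators, anchoring improves $\varepsilon^{-2}$ to the optimal order $\varepsilon^{-1}$ [10, 18]. We know of no published extension of this acceleration to quasimonotone operators.

We show that the acceleration does extend to smooth quasimonotone operators, and that it cannot be derived from a Minty solution alone. The table gives the exponent $\theta$ in the dimension-free deterministic complexity $\varepsilon^{-\theta}$, ignoring logarithms. The second row and the lower bounds in the third are proved here.

| Class | $F$ Lipschitz | $F$ and $F'$ Lipschitz |
|---|---|---|
| monotone | $1$ | $1$ |
| quasimonotone, as in (F1) | $2$ | $1$ |
| having a Minty solution | $2$ | at least $3/2$ |

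Two facts drive the upper bound. First, a smooth quasimonotone operator behaves like a monotone one on a ball whose radius *grows* with the norm of its derivative (Lemma 3.5). A large difference quotient therefore tells the algorithm both to shorten its step, as in [19], and to enlarge its ball. Second, the squared lengths of proximal steps have a bounded sum even without a Minty solution (Lemma 3.6).

Sect. 2 collects preliminary facts. Sect. 3 contains the two algorithms and their analysis. Sect. 4 gives examples and the lower bounds.

## 2. Preliminaries

Write $B(u,r)$ for the closed ball. For a closed convex set $C$, put $A_C=F+\mathcal N_C$ and define $\operatorname{res}_C$ accordingly. Note that

$$\langle v,y-x\rangle\le\langle F(x),y-x\rangle\qquad(x,y\in C,\ v\in A_C(x)). \tag{2.1}$$

**Lemma 2.1** [2]. *If $C$ is nonempty, bounded, closed and convex, and $F$ is continuous and quasimonotone on $C$, then the variational inequality on $C$ has a solution.*

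The next statement is the sum rule for normal cones.

**Lemma 2.2** [3]. *Let $C$ be closed and convex, $u\in C$, $r>0$ and $y\in C\cap B(u,r)$. The elements of $\mathcal N_{C\cap B(u,r)}(y)$ are the vectors $n+\mu(y-u)$ with $n\in\mathcal N_C(y)$ and $\mu\ge0$, where $\mu=0$ unless $\|y-u\|=r$.*

**Lemma 2.3** (cf. [6]). *Let $C$ be nonempty, closed and convex, $\rho>0$ and $y=P_C(x-\rho F(x))$. Let $x^+$ be the projection of $x-\rho F(y)$ onto*
$$\Pi=\{z:\langle x-\rho F(x)-y,z-y\rangle\le0\}.$$
*If $2\rho\|F(x)-F(y)\|\le\|x-y\|$, then $\|x^+-y\|\le\frac12\|x-y\|$, and for every $p\in C$,*
$$\|x^+-p\|^2\le\|x-p\|^2-\tfrac34\|x-y\|^2-2\rho\langle F(y),y-p\rangle .$$

*Proof.* The first claim follows from $y=P_\Pi(x-\rho F(x))$. Since $p\in C\subset\Pi$, the projection inequality gives
$$\|x^+-p\|^2\le\|x-p\|^2-\|x-y\|^2-\|x^+-y\|^2+2\langle x-\rho F(y)-y,x^+-y\rangle-2\rho\langle F(y),y-p\rangle .$$
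As $x^+\in\Pi$, the fourth term is at most
$$2\rho\langle F(x)-F(y),x^+-y\rangle\le\tfrac14\|x-y\|^2+\|x^+-y\|^2. \qquad\square$$

**Lemma 2.4.** *Let $C$ be closed and convex, $u,x^*\in C$ and $\|x^*-u\|\le r/2$, where $r>0$. If $y\in C\cap B(u,r)$ and $\langle F(y),y-x^*\rangle\ge0$, then $\operatorname{res}_C(y)\le4\operatorname{res}_{C\cap B(u,r)}(y)$.*

*Proof.* Write an element of $A_{C\cap B(u,r)}(y)$ as $w=v+\mu(y-u)$ with $v\in A_C(y)$. By (2.1),
$$\tfrac32r\|w\|\ge\langle w,y-x^*\rangle\ge\mu r^2/2.$$
Hence $\|v\|\le\|w\|+\mu r\le4\|w\|$. ∎

## 3. Main results

Throughout this section (F1) and (F2) hold. Algorithm 1 is given $D$ and a tolerance $\varepsilon>0$, but none of $L,H,\nu,d$. It maintains an anchor $u\in K$ and two powers of two, $N\ge2^{10}$ and $k\le\sqrt N$. These determine

$$h=\frac D{\sqrt N},\qquad R=kh,\qquad\lambda=\frac{k\varepsilon}h,\qquad\rho=\frac1{2\lambda},\qquad T=2^{14}k^2\log_2N. \tag{3.1}$$

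---

**Procedure $\mathrm S(r)$**, for $0<r\le R$. Set $x_0=u$. For $n=0,\dots,T$:

**(a)** Compute $y_n=P_{K\cap B(u,r)}(x_n-\rho F(x_n))$. Let $\mu_n$ be the multiplier given by Lemma 2.2 for the normal vector $(x_n-y_n)/\rho-F(x_n)$.

**(b)** If $\|F(x_n)-F(y_n)\|>\lambda\|x_n-y_n\|$, exit and report *steep*.

**(c)** Put
$$e_n=(x_n-y_n)/\rho+F(y_n)-F(x_n),\qquad v_n=e_n+\mu_n(u-y_n)\in A_K(y_n).$$
If $\|v_n\|\le\varepsilon$, STOP the whole algorithm with output $(y_n,v_n)$. Otherwise, if $\|e_n\|\le\varepsilon N^{-3}$, exit and *return* $y_n$.

**(d)** Let $x_{n+1}$ be the projection of $x_n-\rho F(y_n)$ onto $\{z:\langle x_n-\rho F(x_n)-y_n,z-y_n\rangle\le0\}$.

If the loop is completed, report *timeout*.

---

Step (a) is a Halpern step, because
$$y_n=P_K\big(\gamma_nu+(1-\gamma_n)(x_n-\rho F(x_n))\big),\qquad\gamma_n=\frac{\rho\mu_n}{1+\rho\mu_n}.$$
Either $\gamma_n=0$, or $\gamma_n$ solves the scalar equation $\|y_n-u\|=r$.

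---

**Algorithm 1 (Restarted Halpern-Type Subgradient Extragradient Method)**

**Step 0:** Choose $\bar x\in K$ and set $N=2^{10}$.

**Step 1:** Set $u=\bar x$ and $k=1$.

**Step 2:** Call $\mathrm S(R)$. If it returns $y$, set $u=y$ and $k=1$, and repeat Step 2. If it times out, go to Step 3.

**Step 3:** Set $r_-=0$, $y_-=u$ and $r_+=R$. Do the following $3\log_2N$ times. Call $\mathrm S(r)$ with $r=(r_-+r_+)/2$. If it returns $y$, set $(r_-,y_-)=(r,y)$. If it times out, set $r_+=r$.

**Step 4:** With $\bar L=N\varepsilon/D$, compute
$$y=P_K(y_--F(y_-)/\bar L),\qquad v=\bar L(y_--y)+F(y)-F(y_-)\in A_K(y).$$
If $\|v\|\le\varepsilon$, STOP with output $(y,v)$. Otherwise double $N$ and go to Step 1.

**Step size rule:** Whenever a call reports *steep*, double $k$. If now $k^2>N$, double $N$ and go to Step 1. Otherwise go to Step 2 with the same anchor.

---

Subproblems on balls are a known tool for acceleration in convex optimization [5]. Here they are used because adding a normal cone preserves quasimonotonicity, by (2.1), whereas adding a multiple of $x-u$ need not.

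The first lemma is the heart of the analysis. Its proof resembles that of the S-lemma. A related effect, that an additional variable forces a generalized convex or monotone object to be nearly convex or monotone, is known for separable sums [7, 9].

**Lemma 3.5.** *Assume also (F3). Let $x,y\in K$, $\ell=\|x-y\|<d/6$, $m>0$ and $\Lambda=\max\{\|F'(y)\|,m\}$. If*
$$H\ell^\nu\le2^{-11}\Lambda^{(1+\nu)/2}m^{(1-\nu)/2}, \tag{3.2}$$
*then*
$$\langle F(x),y-x\rangle\ge m\ell^2\quad\Longrightarrow\quad\langle F(y),y-x\rangle\ge m\ell^2/128 .$$

*Proof.* Assume $\ell>0$ and put $J=F'(y)$. If $\|J\|\le m/4$, then (3.2) shows that $F$ is $(m/2)$-Lipschitz on $[x,y]$, and the claim follows.

Otherwise, rescale the variable and the operator so that $\ell=\|J\|=1$. The statement is invariant under this rescaling. Now $a=m/4<1$ and $\Lambda\le4$, so (3.2) gives $H\le2^{-9}a^{(1-\nu)/2}$. Consequently,
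$$16H|\sigma|^{1+\nu}\le(a+\sigma^2)/32\qquad\forall\sigma\in\mathbb R. \tag{3.3}$$

Choose a unit vector $w$ with $\|Jw\|\ge3/4$, and let $e=Jw/\|Jw\|$. For $|\sigma|\le3$ define
$$\varphi(\sigma)=\langle F(x+\sigma(w+e)),\,y-x-\sigma e\rangle,\qquad\psi(\sigma)=\langle F(y+\sigma w),\,y-x-\sigma e\rangle .$$
The two arguments of $F$ lie in $U$, and their difference is $y-x-\sigma e$. Hence
$$\varphi(\sigma)>0\ \Longrightarrow\ \psi(\sigma)\ge0. \tag{3.4}$$

We have $\varphi(0)\ge4a$. Suppose, for a contradiction, that $\psi(0)<a/32$. Put
$$\alpha=\langle F'(x)(w+e),y-x\rangle-\langle F(x),e\rangle,\qquad\beta=\langle Jw,y-x\rangle-\langle F(y),e\rangle .$$
Since $\|F'\|\le3/2$ on $[x,y]$, we have $|\alpha-\beta|\le6$. Replacing $(w,e)$ by $(-w,-e)$ if necessary, we may assume $\alpha\ge0$.

Expand $F$ to first order at $x$ and at $y$. The remainders change $\varphi$ and $\psi$ by at most the left side of (3.3). The quadratic coefficients are $-\langle F'(x)(w+e),e\rangle\ge-3$ and $-\|Jw\|\le-3/4$. Therefore
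$$\varphi(\sigma)\ge3a+\alpha\sigma-4\sigma^2,\qquad\psi(\sigma)<\frac a{16}+\beta\sigma-\frac{\sigma^2}2. \tag{3.5}$$

First take $\sigma_1=\min\{3,\max\{\alpha/4,\sqrt a/2\}\}$. Either $\sigma_1\le\alpha/4$ or $\sigma_1=\sqrt a/2$, so $\varphi(\sigma_1)>0$. From (3.4), (3.5) and $a\le4\sigma_1^2$ we obtain $\beta>\sigma_1/4$. It follows that
$$\beta\ge\sqrt a/8,\qquad\alpha\le16\beta .$$
For the second inequality use $\sigma_1\ge\alpha/4$ if $\alpha\le12$, and $\beta\ge\alpha-6$ otherwise.

Next take $\sigma_2=-a/(16\beta)$, so that $|\sigma_2|\le\sqrt a/2$. By (3.5), $\varphi(\sigma_2)\ge3a-a-a>0$ and $\psi(\sigma_2)<0$. This contradicts (3.4). ∎

Let $C\subset K$ be closed and convex. Call $y\in C$ a *$\delta$-proximal point of $u$ in $C$* if
$$\|tv-(u-y)\|\le\delta\quad\text{for some }t>0,\ v\in A_C(y).$$
By (2.1), such a point satisfies
$$z\in C,\ \ \langle F(y),z-y\rangle\le0\quad\Longrightarrow\quad\langle u-y,z-y\rangle\le\delta\|z-y\|. \tag{3.6}$$

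The classical bound on proximal steps [16] compares the sequence with a solution. The next lemma compares it with its own past.

**Lemma 3.6.** *Let $\operatorname{diam}C\le\Delta$ and $u_0,\dots,u_n\in C$. Suppose that each $u_i$, $i\ge1$, is a $\delta_i$-proximal point of $u_{i-1}$ in $C$, with $4\delta_i\Delta\le\|u_i-u_{i-1}\|^2$. Then*
$$\sum_{i=1}^n\|u_i-u_{i-1}\|^2\le2\Delta^2.$$

*Proof.* Let $i,j\ge1$. By quasimonotonicity, $\langle F(u_i),u_j-u_i\rangle\le0$ or $\langle F(u_j),u_i-u_j\rangle\le0$. In the first case (3.6) gives
$$\begin{aligned}\|u_{i-1}-u_j\|^2&=\|u_i-u_j\|^2+\|u_{i-1}-u_i\|^2-2\langle u_{i-1}-u_i,u_j-u_i\rangle\\&\ge\|u_i-u_j\|^2+\tfrac12\|u_{i-1}-u_i\|^2 .\end{aligned}$$
In the second case the same holds with $i$ and $j$ exchanged.

Start from the pair $(n,n)$ and repeatedly lower an index for which this inequality holds, until one index reaches $0$. That index has passed through all of $n,\dots,1$. So the final squared distance is at least half the sum in the statement, and it is at most $\Delta^2$. ∎

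Suppose that $\mathrm S(r)$ returns $y_n$. Then $\mu_n\|u-y_n\|\ge\|v_n\|-\|e_n\|\ge\varepsilon/2$. Taking $t=1/\mu_n$, we find that
$$\|y_n-u\|=r,\qquad y_n\text{ is a }2rN^{-3}\text{-proximal point of }u\text{ in }K. \tag{3.7}$$

Call $N$ *admissible* if $N\ge\max\{169D^2/d^2,\ 26LD^2/(d\varepsilon)\}$ and one of the following holds:

- (i) (F3) holds and $N\ge D^2(2^{15}H/\varepsilon)^{2/(1+\nu)}$;
- (ii) $N\ge(16LD/\varepsilon)^2$;
- (iii) $F$ is monotone on $K$.

**Lemma 3.7.** *Let $N$ be admissible. Then $R\le d/13$ at all times, so the step size rule never doubles $N$. If $\mathrm S(r)$ times out, every solution $p$ of the variational inequality on $C=K\cap B(u,r)$ satisfies $\operatorname{res}_K(p)<\varepsilon/4$.*

*Proof.* Lemma 2.3 gives $\|x_{n+1}-u\|\le r+\frac12(\|x_n-u\|+r)$. Thus all points of a call lie in $B(u,3R)$.

For $k=1$ we have $R=h\le d/13$. If $R\le d/13$ and a call reports *steep*, then its points lie in $U$, so $\lambda<L$. The next radius is then $2R=2\lambda D^2/(N\varepsilon)\le d/13$. This proves the first claim.

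Let $p$ solve the problem on $C$. By Lemma 2.2, $\mu(u-p)\in A_K(p)$ for some $\mu\ge0$, with $\mu=0$ unless $\|p-u\|=r$. Suppose that $\mu r\ge\varepsilon/4$. We show that the call cannot time out.

Put $m=\varepsilon/(8R)$. For $y\in C$ we have $\|y-u\|\le\|p-u\|$, and hence
$$\langle F(p),y-p\rangle\ge\mu\langle u-p,y-p\rangle\ge\frac\mu2\|y-p\|^2\ge m\|y-p\|^2 .$$
We claim that
$$\langle F(y),y-p\rangle\ge\frac m{128}\|y-p\|^2\qquad\forall y\in C. \tag{3.8}$$
In case (iii) this is immediate. In case (ii), $L\le\varepsilon/(16h)$. Then no call is steep, $k=1$ and $L\le m/2$, which gives (3.8).

In case (i), $Hh^{1+\nu}\le2^{-15}\varepsilon$. We first check that $\Lambda=\max\{\|F'(y)\|,m\}\ge\lambda/8$. If $k=1$, then $m=\lambda/8$. If $k\ge2$, a call with the same anchor was steep at level $k/2$. By the mean value inequality, $\|F'(z)\|>\lambda/2$ for some $z\in B(u,3R/2)$. Thus
$$\|F'(y)\|\ge\lambda/2-H(5R/2)^\nu\ge\lambda/8.$$
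For every $k$ it follows that
$$H(2R)^\nu\le2^{-14}k^\nu\frac\varepsilon h=2^{-11}\Big(\frac\lambda8\Big)^{(1+\nu)/2}m^{(1-\nu)/2}\le2^{-11}\Lambda^{(1+\nu)/2}m^{(1-\nu)/2}.$$
Since $\|y-p\|\le2R<d/6$, Lemma 3.5 yields (3.8).

Now $2\rho m/128=1/(1024k^2)$. As long as the call continues, Lemma 2.3 and (3.8) give
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tfrac34\|x_n-y_n\|^2-\frac{\|y_n-p\|^2}{1024k^2}\le\Big(1-\frac1{2048k^2}\Big)\|x_n-p\|^2 .$$
In particular $\frac34\|x_n-y_n\|^2\le\|x_n-p\|^2$. Using $\|x_0-p\|\le R$ and $\lambda R=k^2\varepsilon$, we get
$$\|e_n\|\le3\lambda\|x_n-y_n\|\le4k^2\varepsilon\exp\big(-n/(4096k^2)\big).$$
At $n=T$ the right side is at most $4N\varepsilon N^{-5}\le\varepsilon N^{-3}$. So the call does not time out. ∎

**Lemma 3.8.** *If $N$ is admissible and Algorithm 1 reaches Step 4, it stops there.*

*Proof.* Let $C=K\cap B(u,r_+)$ and $\xi=D/(12N)$. The call $\mathrm S(r_+)$ timed out, and $r_+^2-r_-^2\le2D^2N^{-3}$. By Lemma 2.1, the variational inequality on $C\cap B(y_-,\xi)$ has a solution $p$.

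Suppose that $\|p-y_-\|=\xi$ and $\langle F(p),y_--p\rangle>0$. Quasimonotonicity, (3.6) and (3.7) give
$$\langle u-y_-,p-y_-\rangle\le2D^2N^{-3},$$
which also holds if $y_-=u$. Then
$$r_+^2\ge\|p-u\|^2\ge r_-^2+\xi^2-4D^2N^{-3}.$$
Hence $\xi^2\le6D^2N^{-3}$, that is, $N\le864$. This is false.

Therefore the affine function $\langle F(p),\cdot-p\rangle$ attains its minimum $0$ over $C\cap B(y_-,\xi)$ at an interior point of $B(y_-,\xi)$, namely $p$ or $y_-$. By convexity it is nonnegative on $C$. So $p$ solves the problem on $C$, and Lemma 3.7 provides $w\in A_K(p)$ with $\|w\|<\varepsilon/4$.

We have $\bar L\ge L$, $\xi=\varepsilon/(12\bar L)$ and $p=P_K(p+(w-F(p))/\bar L)$. Thus the point $y$ of Step 4 satisfies
$$\|y-y_-\|\le3\xi+\|w\|/\bar L\le\varepsilon/(2\bar L),$$
and $\|v\|\le2\bar L\|y-y_-\|\le\varepsilon$. ∎

**Theorem 3.1.** *Assume (F1) and (F2). Algorithm 1 stops with $y\in K$ and $v\in F(y)+\mathcal N_K(y)$ such that $\|v\|\le\varepsilon$. It uses $O(N_\varepsilon\log^2N_\varepsilon)$ evaluations of $F$, with an absolute implied constant, where*
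$$N_\varepsilon=2+\frac{D^2}{d^2}+\frac{LD^2}{d\varepsilon}+\Gamma .$$
*One may take*

- *$\Gamma=(HD^{1+\nu}/\varepsilon)^{2/(1+\nu)}$ if (F3) holds;*
- *$\Gamma=(LD/\varepsilon)^2$ in all cases;*
- *$\Gamma=0$ if $F$ is monotone on $K$.*

*In particular, under (F3) with $\nu=1$ and $d=D$, one may take $N_\varepsilon=3+(LD+HD^2)/\varepsilon$.*

*Proof.* Fix any value of $N$, admissible or not. By (3.7), a change of anchor at level $k$ is a proximal step of length $R=kh$ with error $\delta=2RN^{-3}$. Since $R\ge D/\sqrt N$, we have $4\delta D\le R^2$. Lemma 3.6 shows that $\sum k^2\le2N$, where the sum is over all changes of anchor.

For one anchor and one level $k$ there are at most $1+3\log_2N$ calls, each with at most $2(T+1)$ evaluations. The levels double, so an anchor whose last level is $k$ costs $O(k^2\log^2N)$ evaluations. The last anchor has $k^2\le N$. Hence the total work with this $N$ is $O(N\log^2N)$.

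By Lemmas 3.7 and 3.8, an admissible $N$ is never doubled. The first admissible value is $O(N_\varepsilon)$. Summing over the powers of two up to it completes the proof. ∎

The number of projections, onto $K$, onto a set $K\cap B(u,r)$ or onto a half-space, obeys the same bound.

**Remark.** Suppose that $K$ is unbounded but has a Minty solution within a known distance $r/2$ of $\bar x$. By Lemma 2.4, it suffices to apply Theorem 3.1 to $K\cap B(\bar x,r)$ with tolerance $\varepsilon/4$.

The outputs of Algorithm 1 for different tolerances need not be close to each other. The second method makes them converge. It keeps anchors $u_1,u_2,\dots$ and the sets
$$C_0=K,\qquad C_i=C_{i-1}\cap B(u_i,R_i),\qquad R_i=2^{-i}D.$$

---

**Algorithm 2 (Method with Nested Anchors)**

**Step 0:** Set $u_i=\bar x\in K$ for all $i$, and $j=1$.

**Step 1:** Let $l=l_j=\lceil\frac14\log_{10}j\rceil$. Apply Algorithm 1 on $C_l$ with tolerance $17^{-l}2^{-j}$. Denote the output by $(q,v_l)$.

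**Step 2:** For $i=l,\dots,1$, use Lemma 2.2 to write $v_i=v_{i-1}+\mu_i(q-u_i)$ with $v_{i-1}\in A_{C_{i-1}}(q)$. Let $i$ be the least index with $\|v_i\|\le17^{-i}2^{-j}$.

**Step 3:** If $i=0$, put $z_j=q$ and increase $j$ by one. Otherwise replace all of $u_i,u_{i+1},\dots$ by $q$. Go to Step 1.

---

**Theorem 3.2.** *Under (F1) and (F2), the sequence $\{z_j\}$ converges strongly to a solution of (VIP), and $\operatorname{res}_K(z_j)\le2^{-j}$. The point $z_j$ is produced within $O(2^{\theta j}j^3)$ evaluations, where $\theta=2$ in general and $\theta=2/(1+\nu)$ under (F3). The implied constant depends only on the constants in these conditions.*

*Proof.* The relations $u_i\in C_{i-1}$ are preserved, so Lemma 2.2 applies. Each $C_l$ inherits the assumptions with the same constants, so every call in Step 1 ends.

Call a replacement in Step 3 a move of index $i$. At such a move,
$$\mu_i\|q-u_i\|\ge\|v_{i-1}\|-\|v_i\|>16\cdot17^{-i}2^{-j}\ge16\|v_i\| .$$
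Thus $\|q-u_i\|=R_i$, and $q$ is an $(R_i/16)$-proximal point of $u_i$ in $C_{i-1}$. Apply Lemma 3.6 with $\Delta=4R_i$. At most $32$ moves of index $i$ can occur without an intervening move of smaller index. By induction, the entire run contains at most $33^i-1$ moves of index at most $i$.

So every $z_j$ is defined, and every $u_i$ is eventually constant. For each $i$, all sufficiently late $z_j$ lie in one ball of radius $R_i$. Hence $\{z_j\}$ is a Cauchy sequence. We have $\operatorname{res}_K(z_j)\le2^{-j}$, so $\langle F(z_j),y-z_j\rangle\ge-2^{-j}D$ for all $y\in K$. The limit therefore solves (VIP).

For a given $j$, Step 1 is executed at most $33^{l_j}$ times. By Theorem 3.1, each execution costs $O((17^{l_j}2^j)^\theta j^2)$ evaluations. Since $33\cdot17^2<10^4$ and $10^{4l_j}\le10^4j$, this $j$ costs $O(2^{\theta j}j^3)$. Summing over the earlier indices preserves this order. ∎

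## 4. Examples and lower bounds

**Example 4.1.** The test problem of [19] is $F(x)=(5-\|x\|)x$ on $K=B(0,3)\subset\ell_2$. For $\|x\|<5$ this operator is a positive multiple of the identity, so it is quasimonotone there. Its derivative $(5-\|x\|)I-x\otimes x/\|x\|$, equal to $5I$ at $0$, is Lipschitz. Thus (F1)–(F3) hold with $d=2$ and $\nu=1$. The sequence $e_1+e_n$ shows that $F$ is not sequentially weakly continuous.

**Example 4.2.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\zeta_j=e^{2\pi\mathrm ij/3}$ and $g_j=(\mathrm i-\frac14)\zeta_j$ for $j\in\mathbb Z/3$. Put $F=\sum_j\phi_jg_j$, where $\phi_j\ge0$ is a smooth function supported near $\zeta_j$ with $\phi_j(\zeta_j)=1$. Since
$$\langle g_j,\zeta_{j-1}-\zeta_j\rangle=\tfrac38-\tfrac{\sqrt3}2<0,$$
$F$ is quasimonotone on the plane when the supports are small. But $\sum_j\langle g_j,\zeta_j-x\rangle=-\frac34$ for every $x$. So the problem on the unit disc has no Minty solution.

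In the lower bounds, $K=B(0,D/2)\subset\mathbb R^n$, with $n$ sufficiently large in terms of the data. An algorithm may evaluate $F$ anywhere, may perform arbitrary other computations, and outputs a point of $K$. The device of hiding a chain of coordinates by a rotation is taken from [4, 15].

**Theorem 4.3.** *There is an absolute $c>0$ with the following property. Let $\kappa=LD/\varepsilon$ be sufficiently large. For every randomized algorithm using at most $c\kappa^2/\log^2\kappa$ evaluations, there is an $L$-Lipschitz quasimonotone operator on $\mathbb R^n$, pseudomonotone on $K$, for which the output has residual greater than $\varepsilon$ with probability at least $1/2$.*

Here pseudomonotone means that $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.

*Proof.* Fix an integer $M\ge2$ and put $p=1+\lceil\log_2(9M)\rceil$. Let $\sigma$ be a smooth function with $\sigma=0$ on $(-\infty,-1]$, $\sigma=4$ on $[0,\infty)$ and $0\le\sigma'\le8$. For $z\in\mathbb R^M$ define
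$$a_j(t)=\sigma(t-j)+\frac tM-2,\qquad\Phi(t,z)=\sum_{j=1}^M(a_j(t)-z_j)_+^p .$$
As $t$ increases, $\Phi$ grows from $0$ to $\infty$, strictly where it is positive. Let $t(z)$ be the root of $\Phi(t,z)=1$, and put
$$s_j=(a_j(t(z))-z_j)_+,\qquad w_j=s_j^{p-1},\qquad G(z)=-w/\|w\| .$$

*Pseudomonotonicity.* The function $\Phi$ is convex in $z$, and $G(z)$ is a positive multiple of $\nabla_z\Phi(t(z),z)$. If $\langle G(z),z'-z\rangle\ge0$, then $\Phi(t(z),z')\ge1$, so $t(z')\le t(z)$. Hence $\Phi(t(z'),z)\le1=\Phi(t(z'),z')$, which gives $\langle G(z'),z'-z\rangle\ge0$.

*Lipschitz constant.* Let $W=\sum_jw_ja_j'$, with derivatives taken at $t(z)$. Since $s_j\le1$ and $a_j'\ge1/M$, we have $W\ge1/M$. Also $\sum_ja_j'\le9$. By the implicit function theorem, the derivatives along a unit vector $\eta$ are
$$\dot t=\langle w,\eta\rangle/W,\qquad\dot w_j=(p-1)s_j^{p-2}(a_j'\dot t-\eta_j).$$
Using $\max_js_j\ge M^{-1/p}$ and Hölder's inequality with weights $a_j'$, we get
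$$\|\dot G\|\le\frac{\|\dot w\|}{\|w\|}\le(p-1)\Big(\frac{\sum_js_j^{p-2}a_j'}W+\frac1{\max_js_j}\Big)\le(p-1)\big((9M)^{1/(p-1)}+M^{1/p}\big)\le4(p-1).$$

*Chain property.* Suppose that $1\le k\le M$ and $|z_j|\le\frac12$ for all $j\ge k$. Then $a_k(k)-z_k>1$, so $t(z)<k$. For $t\le k<j$ we have $a_j(t)\le-1$. Therefore
$$G(z)=G(z_1,\dots,z_k,0,\dots,0),\qquad G_j(z)=0\quad(j>k). \tag{4.1}$$
Moreover, $s_j>0$ implies $z_j<3$. Hence $\langle G(z),z-z^*\rangle\ge0$ for $z^*=(3,\dots,3)$.

*The hard operators.* Let $r=6\sqrt M$. Let $\chi$ be a $1$-Lipschitz cutoff equal to $1$ on $[0,r]$ and to $0$ on $[r+1,\infty)$. For an isometry $V:\mathbb R^M\to\mathbb R^n$ with columns $v_j$, put
$$F_V(x)=\chi(\|x\|)\,VG(V^*x).$$
This operator is $4p$-Lipschitz, quasimonotone on $\mathbb R^n$ and pseudomonotone on $B(0,r)$. Lemma 2.4, with $C=\mathbb R^n$ and $x^*=Vz^*$, shows that
$$\operatorname{res}_{B(0,r)}(x)\ge\tfrac14\qquad\text{if }\|x\|\le r\text{ and }|\langle v_M,x\rangle|\le\tfrac12. \tag{4.2}$$

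Choose $V$ uniformly at random and fix the random seed of the algorithm. Consider a modified run with queries $x_1,\dots,x_{M-1}$ and output $x_M$, in which the $k$th query is answered with the columns $v_{k+1},\dots,v_M$ replaced by zero. Then $x_k$ depends only on $v_1,\dots,v_{k-1}$.

Conditionally on these columns, each $v_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, with probability at least $1-4M^2(r+1)^2/(n-M)$,
$$|\langle v_j,x_k\rangle|\le\tfrac12\quad\text{for all }j\ge k\text{ with }\|x_k\|\le r+1 .$$
For large $n$ this probability is at least $1/2$. On this event, (4.1) shows that the modified run is the true run, and (4.2) applies to the output. Averaging over the seed yields one $V$ for which the algorithm fails with probability at least $1/2$.

Finally take $F(x)=5\varepsilon F_V(2rx/D)$. The residual in (4.2) becomes at least $5\varepsilon/4$. The Lipschitz constant is at most $240p\sqrt M\,\varepsilon/D$, which is at most $L$ for some $M$ of order $\kappa^2/\log^2\kappa$. ∎

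**Theorem 4.4.** *Fix $L,H,D>0$ and $\nu\in(0,1]$, and let $\varepsilon$ be sufficiently small. Consider the operators satisfying (F2) and (F3) on $\mathbb R^n$ that have a Minty solution on $K$. Every deterministic algorithm that guarantees residual at most $\varepsilon$ on this class needs at least*
$$c\,LD^2H^{1/(1+\nu)}\varepsilon^{-(2+\nu)/(1+\nu)}$$
*evaluations, where $c>0$ is absolute. On the affine monotone members of the class it needs at least $cLD/\varepsilon$.*

The last sentence is the classical bound (see [18]); it comes from the same construction.

*Proof.* Fix positive integers $m$ and $q$, and let $S$ be the forward cyclic shift of $\mathbb R^{3q}$. Let $b$, $g$ and $w$ be $q^{-1/2}$ times the indicator vectors of the first $q$, the last $q$ and all $3q$ coordinates, respectively. Fix a smooth $\tau:\mathbb R\to[0,1]$ with $\tau=0$ on $(-\infty,0]$ and $\tau=1$ on $[\frac12,\infty)$. For $z=(z_1,\dots,z_m)\in(\mathbb R^{3q})^m$ define
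$$G_k(z)=q(I-S)z_k+\tau(\langle g,z_{k-1}\rangle)\tanh(\langle b,z_k\rangle-1)\,b,$$
where the factor $\tau$ is omitted for $k=1$.

The point $z^*=(w,\dots,w)$ satisfies $\langle G(z),z-z^*\rangle\ge0$ for all $z$, because $I-S$ is monotone, $Sw=w$ and $\langle b,w\rangle=1$. The derivative of the nonlinear part of $G$ is block bidiagonal, with bounded Lipschitz blocks. Hence, for an absolute $c_0$,
$$\|G'\|\le2q+c_0,\qquad\|G'(z)-G'(z')\|\le c_0\min\{1,\|z-z'\|\}\le c_0\|z-z'\|^\nu .$$

We claim that
$$\langle g,z_m\rangle=0\quad\Longrightarrow\quad\|G(z)\|>1/12. \tag{4.3}$$
Suppose instead that $\|G(z)\|\le1/12$, and let $k$ be the first index with $\langle g,z_k\rangle<\frac12$. The factor $\tau$ in $G_k$ equals $1$. Pairing $G_k$ with $w$ gives
$$|\tanh(\langle b,z_k\rangle-1)|\le\sqrt3/12,$$
and so $q\|(I-S)z_k\|\le\frac14$. Since $g=S^{-q}b$, we obtain $\langle b,z_k\rangle\le\langle g,z_k\rangle+\frac14<\frac34$. This is impossible, because $\tanh\frac14>\sqrt3/12$.

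For $1\le k\le m$ and $q\le i\le2q$, consider the index set consisting of all blocks before $k$ and the first $i$ coordinates of block $k$. List these sets in increasing order as $I_1\subset\dots\subset I_Q$, where $Q=m(q+1)$, and put $I_0=\emptyset$. If $z$ is supported in $I_{j-1}$, then $G(z)$ is supported in $I_j$.

We construct an isometry $V$ while running the algorithm on $VG(V^*\cdot)$. At the $j$th query, choose the columns indexed by $I_j\setminus I_{j-1}$ orthogonal to the earlier columns and to all queries so far. Later columns will also be orthogonal to these queries. So $V^*x_j$ is supported in $I_{j-1}$, and the answer is determined by the columns already chosen.

After at most $Q$ queries, choose the remaining columns orthogonal to the output $x$ as well. Then $V^*x$ is supported in $I_Q$, and (4.3) applies to it. By Lemma 2.4, the residual of $x$ exceeds $1/48$ when the feasible set is a ball about $0$ of radius at least $2\sqrt{3m}$.

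Now rescale to $F(x)=48\varepsilon\,VG(V^*x/\delta)$, with
$$\delta=(48c_0\varepsilon/H)^{1/(1+\nu)},\qquad m=\Big\lfloor\frac{D^2}{48\delta^2}\Big\rfloor,\qquad q=\Big\lfloor\frac{L\delta}{96\varepsilon}-\frac{c_0}2\Big\rfloor .$$
This operator belongs to the class, and the output has residual greater than $\varepsilon$. For small $\varepsilon$ we have $Q\ge c'LD^2/(\varepsilon\delta)$ with an absolute $c'>0$, which is the first bound.

For the second bound take $m=1$ and $\delta=D/\sqrt{48}$, and replace $\tanh$ by the identity. Then $G$ is affine and monotone, and the same argument gives $Q\ge cLD/\varepsilon$. ∎

## Conclusion

For operators that are quasimonotone on a uniform neighbourhood of a bounded feasible set, the dimension-free deterministic complexity is $\varepsilon^{-2}$ when $F$ is Lipschitz, and $\varepsilon^{-1}$ when $F'$ is Lipschitz as well, up to logarithms. One Halpern-type algorithm attains both rates without a Minty solution and without knowing the constants of $F$. A variant of it converges strongly.

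We have not proved that the exponent $2/(1+\nu)$ is optimal for $0<\nu<1$. We have also not treated operators that are quasimonotone only on $K$. For these Lemma 3.5 fails, as $F(x)=-(x_1,x_2)\mapsto$ with its coordinates exchanged, that is, $F(x_1,x_2)=(-x_2,-x_1)$, shows on $[0,1]^2$ with $y=0$. The numerical constants were chosen for short proofs, not for computation.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[2] D. Aussel and N. Hadjisavvas, On quasimonotone variational inequalities, *J. Optim. Theory Appl.* 121 (2004).

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017, Chapter 16.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020).

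[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian, Acceleration with a ball optimization oracle, *NeurIPS*, 2020.

[6] Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.* 148 (2011).

[7] J.-P. Crouzeix and A. Hassouni, Quasimonotonicity of separable operators and monotonicity indices, *SIAM J. Optim.* 4 (1994).

[8] C. D. Dang and G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Comput. Optim. Appl.* 60 (2015).

[9] G. Debreu and T. C. Koopmans, Additively decomposed quasiconvex functions, *Math. Program.* 24 (1982).

[10] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, *COLT*, 2020.

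[11] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967).

[12] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonom. i Mat. Metody* 12 (1976).

[13] T. Lin and M. I. Jordan, Perseus: a simple and optimal high-order method for variational inequalities, *Math. Program.* 209 (2025).

[14] H. Liu and J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, *Comput. Optim. Appl.* 77 (2020).

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976).

[17] M. Ye and Y. He, A double projection method for solving variational inequalities without monotonicity, *Comput. Optim. Appl.* 60 (2015).

[18] T. Yoon and E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *ICML*, 2021.

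[19] P. Yotkaew, H. ur Rehman, B. Panyanak and N. Pakkaranang, Halpern subgradient extragradient algorithm for solving quasimonotone variational inequality problems, *Carpathian J. Math.* 38 (2022).
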